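# Contact position tracking with two rotors: sharp bounds for a spherical robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of contact position tracking when a spherical robot is driven by two internal rotors instead of three. The robot is balanced, has mass $m$, radius $r$ and isotropic inertia $I$, and moves on the momentum level of a robot at rest. The references have speed bounded away from zero and $s\ge3$ bounded derivatives. We show that, with any positive preview of the reference, two rotors track it exactly after a finite time, with bounded torque. Without preview, asymptotic tracking of all such references with bounded torque is possible if and only if $s>2+mr^2/I$. More generally, we find the order of growth of the least rotor speed and torque as the preview and the permitted error tend to zero. The lower bounds hold for all deterministic controllers, and a model-based construction attains them.

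## 1. Introduction

A tracking law for a nonholonomic system may use more actuators than there are outputs. It is then natural to ask whether the extra actuators can be removed, and at what price. We answer this question for a spherical robot.

The robot is a shell that rolls on a plane by exchanging momentum with internal rotors. For three rotors, Borisov et al. (2012) found inputs that move the shell along a given planar trajectory. Gajbhiye and Banavar (2015) gave a geometric feedforward and proportional-derivative law for asymptotic tracking of the contact position. Their law uses the current position, velocity and acceleration of the reference. Madhushani et al. (2016) obtained robust semi-global tracking, also with three independent torques. Two-rotor robots were built by Bhattacharya and Agrawal (2000) and Joshi et al. (2010). Svinin et al. (2013) derived the condition under which two rotors can realize a motion, and studied controllability and motion along lines and circles. This condition is singular when the contact point lies on the *equator*, the great circle in the plane of the two rotor axes. Morinaga et al. (2014) gave a motion planner for this model. To our knowledge, neither a tracking theorem for a general class of references nor a lower bound on the control effort is known for two rotors.

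The contribution of this paper is a pair of matching bounds, for the robots and references described in the abstract. Put $\mu=mr^2/I$. Suppose the reference is known a time $\tau$ ahead and an asymptotic error $\delta$ is permitted, where $\tau,\delta\in[0,1]$. Set

$$h=\max(\tau,\delta^{1/s}),\qquad \Lambda(h)=1+\int_h^1t^{s-\mu-3}\,dt .$$

We prove that:

1. rotor speed $O(\Lambda(h)^{1/(\mu+1)})$ and torque $O(\Lambda(h)^{2/(\mu+1)})$ suffice;
2. no controller improves either order of growth.

In particular, the mass ratio sets a smoothness threshold $s=\mu+2$ for tracking without preview. No such threshold exists with three rotors. For the robot simulated by Gajbhiye and Banavar (2015), nine bounded derivatives suffice after the loss of one motor, and eight do not.

The construction draws on two established ideas. The inverse of a system can have many solutions at a singular point (Hirschorn and Davis, 1988; Crouch et al., 1991; Tomlin and Sastry, 1998). An unstable inverse can be kept bounded by integrating it backwards using preview (Devasia et al., 1996; Zou and Devasia, 1999). What is added here is a uniform estimate over infinitely many passages through the singularity, and a proof that it is optimal. The paper is organized as follows. Section 2 presents the model. Section 3 constructs the controller, Section 4 proves the lower bound, and Section 5 discusses the scope of the results.

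## 2. Description of the spherical robot

We use the model of Gajbhiye and Banavar (2015). A balanced shell rolls without slipping on a horizontal plane and carries three rotors on orthogonal body axes. The notation is as follows.

- $(\hat e_1,\hat e_2,\hat e_3)$ is the standard basis, with $\hat e_3$ vertical. Horizontal vectors are identified with $\mathbb R^2$, and $a^\perp=\hat e_3\times a$.
- $x\in\mathbb R^2$ is the contact position, and $v=\dot x$.
- $R\in SO(3)$ is the orientation. The angular velocity in the inertial frame is $\omega$, and $w=\omega\cdot\hat e_3$ is the spin.
- $\Theta$ is the vector of rotor angles, $J$ the axial inertia of a rotor, and $u$ the vector of motor torques.

The Lagrangian and the rolling constraint are

$$L=\tfrac12m|v|^2+\tfrac12I|\omega|^2+\tfrac12J|R^T\omega+\dot\Theta|^2,\qquad v=r\,\omega\times\hat e_3 .$$

We choose units with $r=I=1$, so that $\omega=v^\perp+w\hat e_3$, and write $\kappa=\mu+1$. Throughout, $\mu>1$. This holds for any robot whose mass lies within the shell.

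### 2.1 Dynamics with two rotors

Let $p=J(R^T\omega+\dot\Theta)$ be the vector of rotor momenta. The angular momentum about the contact point, $\kappa v^\perp+w\hat e_3+Rp$, is conserved. We switch off the third motor, so that $u_3=0$ and $p_3$ is also conserved. We assume that both conserved quantities vanish, as they do if the robot was ever at rest. Then

$$\kappa v^\perp+w\hat e_3=-Rp,\qquad \dot p=u,\qquad p_3=0. \tag{1}$$

The state is $(x,R,p_1,p_2)$. We have $|\omega|\le|p|\le\kappa|\omega|$, and $|\dot\Theta|$ is also comparable to $|\omega|$. We therefore use $|\omega|$ to measure rotor speed.

Let $n=R\hat e_3=N+z\hat e_3$, with $N$ horizontal, be the unactuated axis. From $\dot n=\omega\times n$,

$$\dot z=-v\cdot N,\qquad \dot N=zv+wN^\perp. \tag{2}$$

The condition $p_3=0$ is the realizability condition of Svinin et al. (2013):

$$wz+\kappa\,v^\perp\cdot N=0. \tag{3}$$

Differentiating (1) gives $-Ru=\kappa\dot v^\perp+\mu wv+\dot w\hat e_3$, so

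$$|u|^2=|\kappa\dot v-\mu wv^\perp|^2+\dot w^2. \tag{4}$$

Conversely, locally Lipschitz $v,w$ satisfying (2) and (3) define a motion with $u_3=0$ and torque (4). Equations (2) and (3) are invariant under $n\mapsto-n$. The equator is the set $z=0$. Away from it, (3) determines $w$ from $v$.

### 2.2 References and controllers

Fix an integer $s\ge3$ and a number $B\ge2$. Let $\mathcal X=\mathcal X_s(B)$ be the set of $C^s$ curves $x_d:[0,\infty)\to\mathbb R^2$ with

$$|\dot x_d|\ge1/B,\qquad |x_d^{(j)}|\le B\quad(1\le j\le s).$$

The tracking error is $e=x-x_d$.

A *controller with preview* $\tau\ge0$ assigns a locally bounded measurable torque to each initial state and each $x_d\in\mathcal X$. The torque on $[0,t]$ may depend only on the initial state and on $x_d$ restricted to $[0,t+\tau]$. This covers every well-posed deterministic feedback, including dynamic, discontinuous and hybrid ones. Bounds on $u$ are understood almost everywhere.

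Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $s,\mu,B$. For $0\le h\le1$,

$$\Lambda(h)\asymp\begin{cases}1,&s>\mu+2,\\ 1+\log(1/h),&s=\mu+2,\\ h^{-(\mu+2-s)},&s<\mu+2,\end{cases} \tag{5}$$

with $\Lambda(0)=\infty$ in the last two cases. Thus changing $h$ by a constant factor changes $\Lambda(h)$ by at most a constant factor.

### Remarks on the number of rotors

With three motors, (3) is absent and (4) still holds. One can then keep $w=0$ and follow any reference of bounded acceleration with bounded torque and no preview.

With one motor and $p_2=p_3=0$, equation (1) confines $(x,R)$ to an integral curve of the vector field obtained by setting $p_1=1$. That curve is a motion with $u=0$. By (4), its spin is constant and $\kappa\dot v=\mu wv^\perp$. The contact point therefore stays on a circle, a line or a point fixed by the initial configuration. Hence at least two rotors are needed.

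## 3. Contact point tracking through the equator

The objective in this section is to follow a given path $\xi$ exactly, with bounded torque. Suppose $\xi$ satisfies the bounds defining $\mathcal X_s(B')$, where $B'=2^{s+2}B$. Let $\ell$ be its arc length, $\sigma$ its unit tangent and $k$ its curvature. A prime on a function denotes $d/d\ell$, so $\sigma'=k\sigma^\perp$. The function $k$ and its derivatives up to order $s-2$ are bounded by a constant.

Put $v=\dot\xi$ and $w=-\kappa|\dot\xi|q$. Then (2) and (3) become

$$z'=-\sigma\cdot N,\qquad N'=z\sigma-\kappa qN^\perp,\qquad \sigma^\perp\cdot N=qz. \tag{6}$$

This is a regular differential equation for $n$ where $z\neq0$. Differentiation and $|n|=1$ give

$$zq'=(\mu q+k)z',\qquad z'^2=1-z^2-q^2z^2,\qquad z''=-z-kqz-\kappa q^2z. \tag{7}$$

Where $z>0$ and $z'\ne0$, we can use $z$ as the independent variable:

$$z\frac{dq}{dz}=\mu q+k(\ell),\qquad \frac{d\ell}{dz}=\pm(1-z^2-q^2z^2)^{-1/2}. \tag{8}$$

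Conversely, a solution of (8) satisfies (7), and substitution shows that $N=-z'\sigma+qz\,\sigma^\perp$ solves (6).

The homogeneous solution $z^\mu$ in (8) decays as the robot approaches the equator and grows as it leaves. We shall see that arrival requires no choice. On departure, the coefficient of $z^\mu$ is free and must be chosen with care.

Suppose the curvature is known an arc length $\eta\in[0,1]$ ahead. At a crossing, taken as $\ell=0$, define the *predicted curvature* $\bar k$ to equal $k$ on $[0,\eta]$. Beyond $\eta$, let it equal the Taylor polynomial of $k$ at $\eta$ of degree $s-3$. There is a constant $A\ge1$ such that $|k|,|k'|\le A$ everywhere, $\bar k$ is bounded by $A$ and $A$-Lipschitz on $[0,1]$, and

$$|k(\ell)-\bar k(\ell)|\le A(\ell-\eta)_+^{s-2}\qquad(0\le\ell\le1). \tag{9}$$

Set $z_0=1/(8A)$.

**Lemma 1.** *Let $0<a\le z_0$, and let $(q,\ell)$ solve (8) on $(0,a]$ with $|d\ell/dz|\le2$. Then*

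$$|q|\le C/a,\qquad |q'|\le C/a^2, \tag{10}$$

*and $\mu q+k\to0$ as $z\to0$.*

*Proof.* The function $g=\mu q+k$ satisfies $\frac{d}{dz}(z^{-\mu}g)=z^{-\mu}\frac{dk}{dz}$. Also $|g(a)|\le C/a$, since $|qz|\le1$. Integrating from $z$ to $a$ and using $\mu>1$,

$$|g(z)|\le|g(a)|(z/a)^\mu+\frac{2Az}{\mu-1}\le\frac{Cz}{a^2}.$$

The claims follow from $dq/dz=g/z$, $|q(a)|\le1/a$ and $|z'|\le1$. ∎

**Lemma 2 (arrival).** *Let $0<a\le z_0$. A solution of (6) that starts with $z\ge a$ satisfies (10) as long as $z>0$. Either it exists for all later $\ell$, or it reaches the equator at a finite $\ell$, with $N\to\sigma$ and $q\to-k/\mu$.*

*Proof.* While $z\ge a/2$, the bounds follow from $|qz|\le1$ and (7). Suppose $z$ reaches $a/2$, and consider the last earlier instant at which $z=a$.

At a zero of $z'$ with $0<z\le a$, we have $q^2z^2=1-z^2\ge3/4$. Hence $z''\le A-3/(4a)<0$ there. It follows that $z'<0$ immediately after the instant considered. Moreover $z'$ cannot return to zero while $z>0$, since its first return would require $z''\ge0$.

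We may therefore integrate $\frac{d}{dz}(z^{-\mu}q)=kz^{-\mu-1}$ downwards from $a$. This gives

$$|qz|\le(z/a)^\kappa+Az\le\tfrac12\qquad(z\le a/2).$$

Thus $z'\le-1/\sqrt2$ in this range, and the equator is reached after a finite length. Lemma 1, applied with $a/2$, gives (10) and the limit of $q$. Finally $qz\to0$ and $z'\to-1$, so $N\to\sigma$. ∎

**Lemma 3 (departure).** *Suppose $\Lambda(\eta)<\infty$, and let $a=\alpha\Lambda(\eta)^{-1/\kappa}$, where $\alpha\in(0,z_0]$ is a sufficiently small constant. There is a solution of (6) that leaves the equator at $\ell=0$ with $N=-\sigma$ and $q=-k/\mu$, reaches $z=a$, and satisfies (10). Its restriction to $[0,\ell]$ depends only on $\bar k$ and on $k$ restricted to $[0,\ell]$.*

*Proof.* For $z\le z_0$ and continuous $q$ with $|\zeta q(\zeta)|\le1/2$, define

$$\ell[q](z)=\int_0^z\big(1-\zeta^2-\zeta^2q(\zeta)^2\big)^{-1/2}d\zeta .$$

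The integrand lies between $1$ and $2$, and

$$|\ell[q_1](z)-\ell[q_2](z)|\le2\int_0^z\zeta\,|q_1-q_2|\,d\zeta. \tag{11}$$

We first solve (8) for the predicted curvature, integrating backwards:

$$\bar q(z)=-z^\mu\int_z^{z_0}\bar k\big(\ell[\bar q](\zeta)\big)\zeta^{-\mu-1}d\zeta .$$

The right side maps the set of continuous functions on $(0,z_0]$ bounded by $A$ into itself. By (11), its Lipschitz constant in the supremum norm is at most $Az_0^2<1$. It has a unique fixed point $\bar q$.

For the true curvature we seek $q_f(z)=\bar q(z)+z^\mu f(z)$, where $f=\mathcal Tf$ and

$$(\mathcal Tf)(z)=\int_0^z\Big[k\big(\ell[q_f](\zeta)\big)-\bar k\big(\ell[\bar q](\zeta)\big)\Big]\zeta^{-\mu-1}d\zeta .$$

Work in the ball $\|f\|\le a^{-\kappa}/4$ of $C([0,a])$, on which $|zq_f|\le1/2$. By (9),

$$\|\mathcal T0\|\le A\int_0^{z_0}(2\zeta-\eta)_+^{s-2}\zeta^{-\mu-1}d\zeta\le C\Lambda(\eta)\le a^{-\kappa}/8$$

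for small $\alpha$. By (11), $|\ell[q_{f_1}](\zeta)-\ell[q_{f_2}](\zeta)|\le\zeta^{\mu+2}\|f_1-f_2\|$. Hence the integral defining $\mathcal T$ converges, and $\mathcal T$ has Lipschitz constant at most $Aa^2/2\le1/2$. It therefore maps the ball into itself and has a unique fixed point $f$.

The pair $(q_f,\ell[q_f])$ solves (8) with the plus sign. Lemma 1 gives (10) and the stated initial values.

The same contraction argument gives uniqueness on every subinterval $[0,z]$. Changing $k$ beyond $\ell[q_f](z)$, with $\bar k$ fixed, leaves $f$ a solution on $[0,z]$. This proves the last assertion. ∎

**Theorem 4.** *Let $\tau,\delta\in[0,1]$ and $h=\max(\tau,\delta^{1/s})$, and suppose $\Lambda(h)<\infty$. There is a controller for (1) with preview $\tau$ such that, for every initial state and every $x_d\in\mathcal X$,*

$$|u|\le C\Lambda(h)^{2/\kappa}$$

*at all times, and after a finite time*

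$$|e|\le\delta,\qquad |\omega|\le C\Lambda(h)^{1/\kappa}.$$

*Proof.* We first convert the permitted error into preview. If $h=\tau$, let $\xi_0=x_d$ and $h_1=h$. Otherwise let $h_1=\beta h$, for a small constant $\beta\le1/s$, and put

$$\xi_0(t)=\sum_{j=1}^s(-1)^{j-1}\binom sj\,x_d(t-jh_1)\qquad(t\ge1).$$

Since $x_d-\xi_0$ is an $s$-th backward difference, a small $\beta$ gives

$$|\xi_0-x_d|\le Bh_1^s\le\delta,\qquad |\dot\xi_0-\dot x_d|\le2Bh_1^{s-1}\le\frac1{2B}.$$

In both cases $\xi_0$ is known a time $h_1$ ahead, and its first $s$ derivatives are bounded by $2^sB$.

Next we match the velocity of $\xi_0$, using torque $O(1)$. Bring $p$ to zero. Roll about a horizontal axis orthogonal to $n$ until $n$ is vertical, which respects (3). Stop, and wait until $t\ge1$. Then take $v=\theta(t)\dot\xi_0$, with $w$ given by (3), where $\theta$ rises smoothly from $0$ to $1$ in time $1/(4B)$. During this phase $|\dot z|\le2B$, so $|z|\ge1/2$.

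Let $t_*$ be the end of this phase. Choose a smooth $d$ with $d(t_*)=x(t_*)-\xi_0(t_*)$ and $\dot d(t_*)=0$, which vanishes for large $t$ and whose first $s$ derivatives are bounded by $1/(4B)$. The path $\xi=\xi_0+d$ satisfies the bounds of $\mathcal X_s(B')$. Its curvature is known an arc length $\eta=h_1/B'$ ahead, and $\Lambda(\eta)\asymp\Lambda(h)$.

Take $a$ from Lemma 3, and follow $\xi$ by alternating Lemmas 2 and 3. We may assume $z>0$ initially, and we replace $n$ by $-n$ at each crossing. The limits of $N$ and $q$ on arrival then agree with their values on departure. Each departure uses arc length at least $a$, so crossings do not accumulate.

Hence $q$ is Lipschitz and satisfies (10) along the whole path. This gives $|\omega|\le C/a$ and, by (4), $|u|\le C/a^2$. Preview of $\xi$ is used only to form $\bar k$ at a crossing. Once $d=0$, we have $|e|=|\xi_0-x_d|\le\delta$. ∎

## 4. Lower bounds on rotor speed and torque

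We now show that Theorem 4 cannot be improved. A controller might try to use the permitted error to avoid the equator, or oscillate rapidly about the reference to change its orientation. We therefore need estimates in which $\dot e$ does not appear.

Equations (2) and (3) give an identity that is regular at the equator:

$$\frac{d}{dt}(zN)=Sv,\qquad S=\begin{bmatrix}z^2-N_1^2+\kappa N_2^2&-(\kappa+1)N_1N_2\\ -(\kappa+1)N_1N_2&z^2-N_2^2+\kappa N_1^2\end{bmatrix}.$$

We remove $\dot e$ by integration by parts, a standard device for oscillatory inputs (Sussmann and Liu, 1991). Define

$$Y=zN-Se,\qquad Z=z+N\cdot e .$$

Call a motion $(\delta,W)$-*good after* $T$ if $|e|\le\delta$ and $|\omega|\le W$ on $[T,\infty)$. Such a motion has $|\dot n|\le W$, and hence

$$\begin{aligned}&|Z-z|\le\delta, && |\dot Z+N\cdot\dot x_d|\le\delta W,\\ &Y=ZN+O(\delta), && \dot Y=S\dot x_d+O(\delta W).\end{aligned} \tag{12}$$

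The first step is to show that the equator cannot be avoided.

**Lemma 5.** *There is a constant $c_0>0$ with the following property. Suppose $\dot x_d=(1,0)$ on $[T,\infty)$, and the motion is $(\delta,W)$-good after $T$, where $W\ge1$ and $\delta W^2\le c_0$. Then $z(t_0)=0$ and $|N_2(t_0)|\le1/4$ for some $t_0\ge T$.*

*Proof.* Put $\epsilon=1/20$. Suppose first that $|z|>\epsilon/W$ on $[T+1,\infty)$. We may assume $z>0$, so that $\epsilon/(2W)\le Z\le1+\delta$ for small $c_0$. Then $G=(2/Z-1)Y_1$ is bounded. However, (12) gives

$$\begin{aligned}\dot G&=\frac2Z(z^2+\kappa N_2^2)-(z^2-N_1^2+\kappa N_2^2)+O(\delta W^2)\\ &\ge z^2+N_1^2+\kappa N_2^2-C\delta W^2\ \ge\ \tfrac12 .\end{aligned}$$

This is a contradiction. Hence $|z(t_*)|\le\epsilon/W$ at some $t_*\ge T+1$.

We claim that $|N_2(t)|\le1/4$ whenever $t\ge T$ and $|z(t)|\le\epsilon/W$. By (3),

$$\frac{d}{dt}(e\cdot N^\perp)=\frac{wz}{\kappa}+N_2+e\cdot\dot N^\perp .$$

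On $[t,t+\epsilon/W]$ we have $|\dot Z|\le2$, so $|z|\le3\epsilon/W+2\delta$. Also $N_2$ varies by at most $\epsilon$ there. Averaging the identity over this interval gives

$$|N_2(t)|\le4\epsilon+3\delta W+2\delta W/\epsilon\le\tfrac14$$

for small $c_0$, as claimed.

In particular $|N_1(t_*)|\ge0.96$. Thus $\dot Z$ has constant sign and $|\dot Z|\ge1/2$ for $|t-t_*|\le4\epsilon/W$. On either side of $t_*$, the variable $Z$ changes by at least $2\epsilon/W>\epsilon/W+2\delta$. Therefore $z$ has a zero $t_0$ in this interval, and the claim applies at $t_0$. ∎

We now bend the reference just beyond the part that the controller has seen at a crossing. Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. For $0<h\le1$, put

$$y_h(t)=\epsilon_s\,t^s\chi(t/h)\,(1-\chi(t)).$$

Choose $\epsilon_s>0$, independently of $h$, so that the first $s$ derivatives of $y_h$ are bounded by $1$. This function is supported in $[2h,3]$, is nondecreasing on $[0,2]$, and equals $\epsilon_st^s$ on $[3h,2]$.

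A *test reference* is a curve $(t,y(t))$, where $y$ is a locally finite sum of translates of functions $\pm y_h$ with disjoint supports. The value of $h$ may differ between terms. Every test reference is $C^\infty$ and belongs to $\mathcal X$.

**Proposition 6.** *There is a constant $b\in(0,1/4]$ such that the following holds for every sufficiently large constant $C_1$. Suppose*

$$0<h\le1,\qquad \tau\le h,\qquad \delta=bh^s,\qquad W\ge1,\qquad \Lambda(h)\ge C_1W^\kappa .$$

*Fix a controller with preview $\tau$, an initial state, and a test reference $(t,y(t))$ with $y=0$ on $[T,\infty)$. If the response is $(\delta,W)$-good after $T$, then there is $t_0\ge T$ such that the response to at least one of the references $(t,\ y(t)\pm y_h(t-t_0))$ is not.*

*Proof.* Since $s\ge3$, we have $\Lambda(h)\le2h^{-\kappa}$, and hence

$$hW\le(2/C_1)^{1/\kappa},\qquad \delta W^2\le(hW)^2. \tag{13}$$

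For large $C_1$, Lemma 5 applies and $t_1:=1/(20W)\ge4h$. Take $t_0$ from Lemma 5 and shift time so that $t_0=0$. Replacing $n$ by $-n$ if necessary, we have $N_1(0)\le-0.96$.

Suppose both perturbed responses are good. The three references agree up to time $2h$, so the three responses agree up to time $h$. In either perturbed response, $N_1\le-0.9$ and $|N_2|\le0.3$ on $[0,t_1]$. Therefore

$$\dot Z=-N_1\mp N_2\dot y_h+O(\delta W)\in[\tfrac12,2].$$

Since $|Z(0)|\le\delta\le h/4$, it follows that $t/4\le Z\le3t$ on $[h,t_1]$.

The second row of $S$ and (12) give

$$\dot Y_2=(\mu+2)N_2\dot Z\pm(z^2+\kappa|N|^2)\dot y_h+O(\delta W).$$

On $[h,t_1]$ we have $N_2=Y_2/Z+O(\delta/t)$ and $W\le1/t$. The quantity $F=Y_2/Z^{\mu+2}$ therefore satisfies

$$\dot F=Z^{-\mu-2}\Big[\pm(z^2+\kappa|N|^2)\,\dot y_h+O(\delta/t)\Big]. \tag{14}$$

Write $F^+$ and $F^-$ for its values in the two responses. They agree at time $h$. Since $z^2+\kappa|N|^2\ge1$ and $\dot y_h\ge0$, integration of (14) yields

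$$F^+(t_1)-F^-(t_1)\ge c\int_{3h}^{t_1}t^{s-\mu-3}dt-Cb\,h^{s-\mu-2}.$$

The integrals of $t^{s-\mu-3}$ over $[h,3h]$ and over $[3h,4h]$ are both constant multiples of $h^{s-\mu-2}$. Fixing $b$ small enough, we obtain

$$F^+(t_1)-F^-(t_1)\ge c\int_h^{t_1}t^{s-\mu-3}dt .$$

On the other hand, $|Y_2|\le CZ$ at $t_1$, so $|F^\pm(t_1)|\le CW^\kappa$. Also $\int_{t_1}^1t^{s-\mu-3}dt\le t_1^{-\mu}\le CW^\kappa$. Together these give $\Lambda(h)\le C_2W^\kappa$, with $C_2$ independent of $C_1$. This is a contradiction when $C_1>C_2$. ∎

A small torque can build up a large rotor speed over a long time, so a lower bound on speed does not by itself bound the torque. The next lemma shows that such a build-up is incompatible with accurate tracking.

**Lemma 7.** *There is a constant $K\ge1$ with the following property. Let $x_d$ be a test reference, and let $U\ge1$ and $0<\delta\le1/(KU)$. If $|e|\le\delta$ and $|u|\le U$ on $[T,\infty)$, then $|\omega|\le K\sqrt U$ there.*

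*Proof.* See the Appendix. ∎

**Theorem 8.** *Fix a controller for (1) with preview $\tau\in[0,1]$, and an initial state. There is a $C^\infty$ reference in $\mathcal X$ whose response has the following property. If $\delta\in[0,1]$ and $\limsup_{t\to\infty}|e|\le\delta$, then, with $h=\max(\tau,\delta^{1/s})$,*

$$1+\limsup_{t\to\infty}|\omega|\ge c\,\Lambda(h)^{1/\kappa},\qquad 1+\limsup_{t\to\infty}|u|\ge c\,\Lambda(h)^{2/\kappa}.$$

*This includes the case $\Lambda(h)=\infty$.*

*Proof.* For $\rho\in(0,1]$, put

$$\delta_\rho=b\rho^s,\qquad W_\rho=(\Lambda(\rho)/C_1)^{1/\kappa},\qquad U_\rho=(W_\rho/K)^2 .$$

Call $\rho$ *admissible* if it is rational, $\rho\ge\tau$ and $U_\rho\ge1$. By (13), we may take $C_1$ so large that $K\delta_\rho U_\rho\le1$ for every admissible $\rho$.

List the admissible values in a sequence in which each occurs infinitely often. We build a test reference in stages, starting from the line $(t,0)$. If there is no admissible value, we keep the line.

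At the start of a stage, the reference has been fixed up to a time $T$ and equals $(t,0)$ afterwards. Let $\rho$ be the next value in the list. By Proposition 6, after adding at most one bump beyond $T$, the response violates

$$|e|\le\delta_\rho\ \text{ and }\ |\omega|\le W_\rho\quad\text{on }[T,\infty).$$

By Lemma 7, it also violates

$$|e|\le\delta_\rho\ \text{ and }\ |u|\le U_\rho\quad\text{on }[T,\infty).$$

Both violations occur in a bounded interval $[T,T']$. Start the next stage later than $T'+\tau+1$ and later than the end of the bump. Subsequent changes then leave these violations intact.

For the limiting reference and every admissible $\rho$, the inequality $\limsup|e|<\delta_\rho$ thus implies $\limsup|\omega|\ge W_\rho$ and $\limsup|u|\ge U_\rho$.

Now suppose $\limsup|e|\le\delta$. If $b^{-1/s}h\ge1$, then $\Lambda(h)\le C$ and the theorem holds for small $c$. Otherwise take a rational $\rho\in(b^{-1/s}h,1]$. It satisfies $\rho\ge\tau$ and $\delta_\rho>\delta$. Either it is admissible, or $U_\rho<1$ and $W_\rho<K$. In both cases,

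$$K+\limsup|\omega|\ge W_\rho,\qquad 1+\limsup|u|\ge U_\rho .$$

Let $\rho$ decrease to $b^{-1/s}h$ and use (5). ∎

**Corollary 9.** *For system (1) and the class $\mathcal X_s(B)$, the following hold.*

1. *A controller without preview that achieves $e\to0$ with bounded torque for every reference exists if and only if $s>\mu+2$. This holds even if the bound may depend on the reference. It also holds with rotor speed in place of torque.*
2. *Any preview $\tau>0$ allows exact tracking after a finite time, with bounded torque. As $\tau\to0$, the least worst-case torque has order $\tau^{-2(\mu+2-s)/(\mu+1)}$ if $s<\mu+2$, and order $(\log(1/\tau))^{2/(\mu+1)}$ if $s=\mu+2$.*
3. *Let $\delta_*(U)$ be the infimum of the worst-case asymptotic error over controllers without preview that satisfy $|u|\le U$. As $U\to\infty$,*

$$\delta_*(U)\asymp U^{-\frac{s(\mu+1)}{2(\mu+2-s)}}\ \ \text{if }s<\mu+2,\qquad \log\frac1{\delta_*(U)}\asymp U^{\frac{\mu+1}2}\ \ \text{if }s=\mu+2 .$$

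*Proof.* Apply Theorems 4 and 8 together with (5). Take $\tau=\delta=0$ for the first statement, $\delta=0$ for the second, and $\tau=0$ for the third. ∎

**Example.** The robot simulated by Gajbhiye and Banavar (2015) has $m=1+3(0.672)=3.016$ kg, $r=0.176$ m and $I=0.0153$ kg m². Hence $\mu\approx6.11$. With one motor switched off, asymptotic tracking with bounded torque and no preview is possible exactly when $s\ge9$. Corollary 9 gives the following orders, with rounded exponents.

| $s$ | Torque for exact tracking with preview $\tau$ | Error without preview, torque limit $U$ |
|---|---|---|
| 3 | $\tau^{-1.44}$ | $U^{-2.09}$ |
| 4 | $\tau^{-1.16}$ | $U^{-3.46}$ |
| 5 | $\tau^{-0.87}$ | $U^{-5.72}$ |
| $\ge9$ | bounded as $\tau\to0$ | zero for large $U$ |

## 5. Discussion

For the references considered here, the third rotor can be replaced by preview, by a positive error tolerance, or by more than $2+mr^2/I$ bounded derivatives. Theorems 4 and 8 give the cost of each replacement. They also show that a tolerance $\delta$ is worth a preview of order $\delta^{1/s}$.

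The feedforward term in the three-rotor law is designed to make the set $\{e=0,\ \dot e=0\}$ invariant. With two rotors, no locally Lipschitz feedback of time and state has this property, even for a straight reference. Indeed, when $k=0$, the exact tracking motions $q=\lambda z^\mu$, $\lambda\in\mathbb R$, all leave the same state at the same time. Exact tracking is unique where $z\ne0$, so all of them would be closed-loop trajectories. This contradicts uniqueness of solutions. The controller of Section 3 selects a branch at each crossing.

Isotropy of the inertia is needed only for the lower bound on torque. For inertia $\mathrm{diag}(I_1,I_2,I_3)$, equations (2) and (3) hold with $\mu=mr^2/I_3$, and $|u|\le C(|\dot\omega|+|\omega|^2)$. Theorem 4 and the speed bound of Theorem 8 therefore remain valid for $\mu>1$, with constants that also depend on the inertia.

The construction uses the exact model, and we make no claim about its robustness. Nonzero momentum and references that come to a stop are not covered.

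## Appendix

**Proof of Lemma 7.** Suppose no such $K$ exists. Then there is a sequence of motions, and a time in each, such that

$$U\ge1,\qquad \delta U\to0,\qquad \Omega^2/U\to\infty,$$

where $\Omega$ is the value of $|\omega|$ at that time. Shift the time to $0$. All limits below refer to this sequence.

By (1), $|p|$ is $U$-Lipschitz. Hence $\Omega/(2\kappa)\le|\omega|\le2\kappa\Omega$ on $[0,\Omega/(2U)]$. By (4),

$$\kappa\dot v=\mu wv^\perp+\phi,\qquad |\phi|\le U,\qquad |\dot w|\le U. \tag{15}$$

Let $\mathcal I=[0,\Omega/(4U)]$ and $t\in\mathcal I$. On $[t,t+1/(6\kappa\Omega)]$ we have $|\dot v|\le2\kappa\Omega|v|+U$. Gronwall's inequality shows that $v$ differs from $v(t)$ by at most $|v(t)|/2+U/\Omega$ there. The mean of $v=\dot x_d+\dot e$ over this interval is $O(1+\delta\Omega)$. Consequently,

$$|v|\le C(1+\delta\Omega+U/\Omega)=o(\Omega)\quad\text{on }\mathcal I, \tag{16}$$

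and so $|w|\asymp\Omega$ on $\mathcal I$. After passing to a subsequence, there are two cases.

*Case 1: $\Omega/U\to\infty$.* Then $[0,1]\subset\mathcal I$. Dividing (15) by $w$ and integrating by parts gives

$$\mu\int_0^1v^\perp dt=\kappa\Big[\frac vw\Big]_0^1+\int_0^1\Big(\frac{\kappa v\dot w}{w^2}-\frac\phi w\Big)dt=o(1).$$

But the first component of $\int_0^1v\,dt$ is at least $1-2\delta$. This is a contradiction.

*Case 2: $\Omega/U$ is bounded.* In this case implicit constants may depend on the bound. We have $\delta\Omega\to0$, so (15) and (16) give $|\ddot e|=O(U)$ on $\mathcal I$. The length of $\mathcal I$ is much greater than $\sqrt{\delta/U}$. Taylor's formula on subintervals of that length gives

$$|\dot e|=O(\sqrt{\delta U})=o(1)\quad\text{on }\mathcal I .$$

Put $w_0=w(0)$ and $v_0=\dot x_d(0)$, and consider the interval $[0,2\pi/|w_0|]\subset\mathcal I$. On it, $v=v_0+o(1)$ and $w=w_0(1+o(1))$. Equation (3) gives $z=O(1/\Omega)$, so $|N|=1+o(1)$. Equation (2) gives $\dot N=w_0N^\perp+o(\Omega)$, so $N$ makes one full uniform turn, up to an error $o(1)$.

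Let $H=w_0z+v_0^\perp\cdot N$. By (2),

$$\dot H=-w_0\,v\cdot N+w\,v_0\cdot N+z\,v_0^\perp\cdot v=o(\Omega),$$

so $H$ varies by $o(1)$ on the interval. By (3), however, $H=-\mu\,v_0^\perp\cdot N+o(1)$. Its oscillation over a full turn is $2\mu|v_0|+o(1)$, and $|v_0|\ge1$. This is again a contradiction. ∎
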